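# Sequential Maximum Entropy without the Graph: Invariance under Positivity and Lower Bounds with Zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

Global maximum entropy sees only the models of a Bayesian network, that is, the distributions that satisfy its tables. It returns the joint distribution if the network is a tree. Lukasiewicz's sequential maximum entropy returns it for every network, but is told the graph. We ask when the graph is needed. We first prove that it is not needed if some model is strictly positive: a single inference process, defined from the set of models alone, yields the sequential maximum entropy model of every such credal network. We then prove that no inference process can do this when zeros are allowed. There are two Bayesian networks on five variables with the same models and different joint distributions. On Bayesian networks with $6m$ variables, each with at most three values and two parents, every inference process has worst-case total variation error at least $1-0.986^m$. For continuous processes, this bound holds even on strictly positive networks.

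## 1 INTRODUCTION

A Bayesian network [12] has two ingredients, a directed acyclic graph $D$ and a set $KB$ of conditional probability tables. Read as constraints, the tables usually have many models, and the graph singles out one of them, the joint distribution $Pr_D[KB]$. In a credal network, each row of a table is a convex set of distributions, so a choice remains even when the graph is known.

Maximum entropy is the standard way to choose among the models of a set of constraints. Lukasiewicz [7] showed that it chooses $Pr_D[KB]$ for every Bayesian tree. For other graphs it can fail, because the table of an effect makes its causes dependent. This *causality problem* goes back to Dalkey, Pearl, and Hunter [2, 12, 5].

The remedy proposed in [7] is to maximize entropy one variable at a time, along an ordering consistent with $D$. The resulting *sequential maximum entropy model* equals $Pr_D[KB]$ for every Bayesian network. It is defined for all credal networks, and all orderings consistent with $D$ give the same model.

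The two principles differ in their input. Global maximum entropy is an *inference process* in the sense of Paris and Vencovská [11, 9]: its output depends only on the set of models, however the constraints are written. Sequential maximum entropy also consults the graph. So do the approaches of Paris [10], Schramm and Fronhöfer [13], Williamson [17], and Sun et al. [15], which all take causal structure as additional input.

How far, then, can the result for trees be extended *without* this input? Two earlier results bear on the question. Paris and Vencovská characterize maximum entropy by a list of principles, so a process that solves the causality problem must violate at least one of them. This leaves open whether such a process exists. Janzing [6] observes that sequential maximization depends on the causal direction when all that is known about two variables is a set of possible pairs. His example has both imprecise rows and excluded events. To our knowledge, it was not known whether the models of a Bayesian network determine its joint distribution, with or without zeros.

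We show that the answer turns on positivity:

- We define an inference process, called *peeling*, that returns the sequential maximum entropy model of every credal network with a positive model. For these networks, independence of the ordering thus strengthens to independence of the graph.
- We show that the models of such a network also determine its graph up to Markov equivalence, among networks without vacuous tables.
- We construct Bayesian networks with zeros that have the same models and different joint distributions. Five variables suffice. With more variables, the networks can give one variable any finite list of positive dyadic marginals.
- We derive lower bounds for all inference processes on Bayesian networks with zeros: an error exponentially close to 1 in total variation, and linear in relative entropy. On the family that we use, global maximum entropy is the unique choice with least worst-case relative entropy.
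- We show that continuous processes obey the same bounds on positive networks, up to an arbitrarily small loss. A process invariant under renaming of atomic events already fails on a polytree with four variables and zeros.

Section 2 fixes the notation. Section 3 treats networks with a positive model, and Section 4 treats networks with zeros. Section 5 gives examples, and Section 6 lists open questions. Complete proofs are in Appendices A and B.

## 2 TECHNICAL PRELIMINARIES

This section collects the definitions and the results of [7] that we use.

### 2.1 CREDAL NETWORKS

Let $U$ be a finite set of variables, each with a finite domain of at least two values. The instantiations of $U$ are the *atomic events*. They form the set $\Omega_U$, and $\Delta(U)$ is the set of distributions on $\Omega_U$. A distribution is *positive* iff it has no zero entry. We write $P_{-X}$ for the marginal of $P$ on $U\setminus\{X\}$, and $M_{-X}=\{P_{-X}\mid P\in M\}$ for $M\subseteq\Delta(U)$.

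A *table* for $X\in U$ is a pair $(S,K)$. Here $S\subseteq U\setminus\{X\}$, and $K$ assigns to each instantiation $s$ of $S$ a nonempty closed convex set $K_s$ of distributions of $X$, called a *row*. A distribution $P$ *satisfies* the table iff $P(X\mid s)\in K_s$ whenever $P(s)>0$. A row is *precise* iff it is a singleton, and *vacuous* iff it contains every distribution of $X$. A table is vacuous iff all its rows are.

A *credal network* $(D,KB)$ consists of a directed acyclic graph $D$ on $U$ and one table for each variable $X$, with $S$ the set of parents of $X$. It is a *Bayesian network* iff all rows are precise. In that case, $Pr_D[KB]$ is the product of the tables.

A *model* of $KB$ is a distribution that satisfies all its tables. No independencies are imposed. The models form a nonempty closed convex set $Mod(KB)$. There is a positive model iff every row contains a positive distribution, so vacuous rows and intervals with lower bound 0 are compatible with positivity. Two networks over the same variables and domains are *equivalent* iff they have the same models.

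### 2.2 MAXIMUM ENTROPY MODELS

Logarithms are to base 2. We write $H$ for entropy, $KL$ for relative entropy, and $\|P-Q\|=\max_E|P(E)-Q(E)|$ for total variation distance.

The global ME-model $Pr_{ME}[KB]$ is the element of $Mod(KB)$ of greatest entropy. It equals $Pr_D[KB]$ for Bayesian trees [7, Theorem 3.1].

Let $K_s^\star$ be the element of the row $K_s$ of greatest entropy. By [7, Theorem 4.5], the sequential ME-model $Pr^{seq}_{ME}[D,KB]$ is the joint distribution of the Bayesian network obtained by replacing every row $K_s$ with $\{K_s^\star\}$. The rows in [7] are polytopes. For general closed convex rows, we take this description as the definition.

### 2.3 INFERENCE PROCESSES

An *inference process* is any map $N$ that assigns to each nonempty closed convex set $M\subseteq\Delta(U)$ an element $N(M)\in M$. It need not optimize anything, and it need not be computable. It *recovers* a credal network iff

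$$N(Mod(KB))=Pr^{seq}_{ME}[D,KB].$$

For a Bayesian network, this means that it returns $Pr_D[KB]$.

Two optional principles from [9] appear in Section 4. A process is *continuous* iff, for each $U$, it is continuous in the Hausdorff metric. It satisfies *renaming* iff $N(\sigma M)=\sigma N(M)$ for every permutation $\sigma$ of $\Omega_U$.

## 3 NETWORKS WITH A POSITIVE MODEL

We now construct an inference process that recovers all credal networks with a positive model.

### 3.1 MAIN IDEAS

A variable without children leaves a trace in the set of models. Its behavior can be changed freely within its table, and this does not restrict the other variables. This property can be stated without a graph. We remove variables that have it for as long as possible, and then put them back by local entropy maximization.

The difficulty is that several variables may qualify, including variables that have children in $D$. We show that two such variables either do not occur in each other's tables, or are coupled in a very rigid way. In both cases, their removals commute. An induction in the style of Newman's lemma [8] then shows that no choice matters.

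### 3.2 PEELING

Let $M\subseteq\Delta(U)$ be nonempty, closed, and convex. A variable $X$ is *removable* from $M$ iff there is a table $(S,K)$ for $X$, called a *witness*, such that

$$M=\{P\in\Delta(U)\mid P_{-X}\in M_{-X}\text{ and }P\text{ satisfies }(S,K)\}.\tag{1}$$

A witness is *reduced* iff it is not vacuous or has $S=\emptyset$. Every removable variable has a reduced witness.

A *peeling* of $M$ is a run of the following nondeterministic procedure.

1. If no variable is removable from $M$ (for example, if $U=\emptyset$), return the element of $M$ of greatest entropy.
2. Otherwise, choose a removable variable $X$ and a witness $(S,K)$. Let $Q$ be the result of a peeling of $M_{-X}$. Return the extension of $Q$ in which $X$, given all other variables, has the distribution $K_s^\star$.

By (1), the result lies in $M$. The first theorem describes how two removable variables can interact.

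**Theorem 3.1** *Let $M$ be closed and convex with a positive element. Let $X\neq Y$ be removable from $M$, with reduced witnesses $(S,K)$ and $(T,L)$. Then one of the following holds:*

*(a) $Y\notin S$ and $X\notin T$.*

*(b) There is a set $Z\subseteq U\setminus\{X,Y\}$ with $S=Z\cup\{Y\}$ and $T=Z\cup\{X\}$. For each instantiation $z$ of $Z$, the rows $K_{y,z}$ and $L_{x,z}$, taken over all $x$ and $y$, are either all precise or all vacuous.*

The first condition in (b) is that of a covered arc in the sense of Chickering [1]. The second is reminiscent of Geiger and Heckerman's theorem [4] that parameter independence in both directions forces a Dirichlet prior.

Theorem 3.1 leads to the following uniqueness result.

**Theorem 3.2** *Let $M$ be closed and convex with a positive element. Then all peelings of $M$ have the same result.*

We denote this result by $N_{peel}(M)$. If $M$ has no positive element, we let $N_{peel}(M)$ be its element of greatest entropy. This defines an inference process.

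### 3.3 CREDAL NETWORKS

The next theorem extends the result of [7] on trees to arbitrary graphs, under positivity.

**Theorem 3.3** *The process $N_{peel}$ recovers every credal network with a positive model. It also recovers every Bayesian tree.*

Corollary 4.7 of [7] compares orderings of one graph. We can now compare different graphs with different tables.

**Corollary 3.4** *Equivalent credal networks with a positive model have the same sequential ME-model.*

Peeling also avoids the causality problem when the knowledge about the causes is not a network.

**Corollary 3.5** *Let $M\subseteq\Delta(U)$ be closed and convex with a positive element. Let $X\notin U$ have a table in which every row contains a positive distribution. Let $M'$ consist of all extensions of elements of $M$ that satisfy this table. Then $N_{peel}(M')_{-X}=N_{peel}(M)$.*

The same argument shows that the independencies of $D$ can be read off the models. Recall that two graphs encode the same independencies iff they have the same adjacencies and the same *v-structures* $A\to C\leftarrow B$ with $A$ and $B$ nonadjacent [16].

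**Theorem 3.6** *Let two equivalent credal networks have a positive model and no vacuous table. Then their graphs have the same adjacencies and the same v-structures.*

No faithfulness is assumed here, and all rows of a table may be equal. For a related question, see Evans [3], who studies when graphical models can be told apart by their tangent spaces at a common point.

## 4 NETWORKS WITH ZEROS

We next show that positivity cannot be dropped from Theorem 3.3, whatever process replaces $N_{peel}$, and even for Bayesian networks.

### 4.1 MAIN IDEAS

Janzing's example [6] needs rows that leave a choice open. We imitate such a choice with precise rows. Take two fair bits without parents. Their tables put no constraint on the probability that the bits agree, but the joint distribution sets it to $1/2$. Their parity is thus a free choice with a default value.

We nest these choices along a binary tree, using zeros to let later choices depend on earlier ones. The models then allow every distribution on the leaves and retain no trace of the tree. The joint distribution, in contrast, gives probability $2^{-t}$ to a leaf at depth $t$.

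### 4.2 EQUIVALENT BAYESIAN NETWORKS

Let $A,B,C$ take values in $\{0,1\}$, and let $S_{AB},S_{BC}$ take values in $\{0,1,2\}$. Table 1 defines two Bayesian networks over these variables. The parents of a variable are the other variables in its entry.

Table 1: Two Equivalent Bayesian Networks

| Variable | First network | Second network |
|---|---|---|
| $A$ | fair bit | $P(A=1\mid S_{BC}=s)=1-s/2$ |
| $B$ | fair bit | fair bit |
| $C$ | $P(C=1\mid S_{AB}=s)=1-s/2$ | fair bit |
| $S_{AB}$ | equals $A+B$ | equals $A+B$ |
| $S_{BC}$ | equals $B+C$ | equals $B+C$ |

Each graph has in-degree at most two and a single undirected cycle.

**Theorem 4.1** *The networks of Table 1 are equivalent. Their joint distributions give the event $A=B$ the probabilities $1/2$ and $1/4$, respectively. Hence no inference process recovers both.*

With more variables, equivalent networks can disagree almost arbitrarily about a single variable.

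**Theorem 4.2** *Let $p_1,\dots,p_k$ be positive distributions of a variable $X$ whose entries are dyadic rationals. Then there are $k$ pairwise equivalent Bayesian networks, with zeros and in-degree at most three, such that $X$ has the marginal $p_j$ in the $j$-th joint distribution.*

### 4.3 LOWER BOUNDS

Repeating the small example makes the error grow with the size of the network.

**Theorem 4.3** *Let $\rho=(1+\sqrt2)/\sqrt6<0.986$ and $\gamma=\log 6-5/2>0.084$. For every $m\ge1$, there are $3^m$ pairwise equivalent Bayesian networks with zeros over $6m$ variables, each variable having at most three values and two parents, whose joint distributions $P_j$ satisfy*

$$\max_j\|P_j-Q\|\ge1-\rho^m\qquad\text{and}\qquad\max_j KL(P_j\,\|\,Q)\ge\gamma m$$

*for every distribution $Q$. Equality holds in the second bound iff $Q$ is their common global ME-model.*

An inference process must return the same $Q$ for all these networks. This gives the following corollary.

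**Corollary 4.4** *On the networks of Theorem 4.3, every inference process has worst-case error at least $1-\rho^m$ in total variation and at least $\gamma m$ in relative entropy.*

Linear growth is the most one can prove for relative entropy, since the uniform distribution is within $\log|\Omega_U|$ bits of every distribution.

One might hope to avoid the problem by replacing zeros with small numbers. Theorem 3.3 then applies, but the price is discontinuity.

**Theorem 4.5** *Let $N$ be a continuous inference process. Then $N$ fails to recover some Bayesian network with five variables and positive tables. Moreover, for all $m\geq 1$ and $\varepsilon>0$, both bounds of Corollary 4.4, decreased by $\varepsilon$, hold for $N$ on Bayesian networks with the same graphs and positive tables.*

Under renaming, the result for trees does not even extend to polytrees, that is, to graphs without undirected cycles.

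**Theorem 4.6** *No inference process that satisfies renaming recovers the polytree obtained by deleting $S_{BC}$ from the first network of Table 1.*

## 5 EXAMPLES

The first two examples illustrate peeling, and the last two concern zeros.

**Example 5.1** Let $A$ and $B$ be fair bits without parents. Let their common child $C$ equal 1 with probability $0.5$ if $A=B$, and with probability $0.9$ otherwise. The models form a segment with parameter $t=P(A=B)\in[0,1]$. With $h$ the binary entropy function, their entropy is $1+h(t)+t+(1-t)h(0.9)$. Global maximum entropy therefore selects $t\approx0.59$.

Peeling is given only the segment. The variable $C$ is removable. The variable $A$ is not, since by Theorem 3.1 all positive models would then agree on $P(A\mid B,C)$. The same holds for $B$. Once $C$ is removed, both $A$ and $B$ are removable, and the result is $t=0.5$.

**Example 5.2** Keep the table of $C$, and replace those of $A$ and $B$ by the constraint $P(A=B)\ge0.55$. Global maximum entropy again selects $t\approx0.59$.

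After the removal of $C$, no variable is removable. To see this for $B$, let $A$ be fair and list the probabilities of $A=B$ given $A=0$ and given $A=1$. The pairs $(0.1,1)$, $(1,0.1)$, and $(1,1)$ are models. Every table for $B$ that admits them also admits $(0.1,0.1)$, which is not a model. The case of $A$ is symmetric. Peeling thus selects $t=0.55$, as it would if $C$ were absent.

**Example 5.3** This is a smaller version of Janzing's example [6]. Let $A$ and $B$ be bits, and let $M$ be given by $P(A=1,B=1)=0$. Then $M$ is the set of models of a credal network on $A\to B$, and also of one on $B\to A$. Their sequential ME-models have $P(A=1)=1/2$ and $P(A=1)=1/4$. Hence Corollary 3.4 can fail when a single atomic event is excluded.

**Example 5.4** Theorem 4.1 does not depend on having ternary variables. Replace $S_{AB}$ by the bits $E=A\oplus B$, $F=\neg A\wedge\neg B$, and $G=C\wedge E$. Replace $S_{BC}$ by the three bits obtained by exchanging $A$ and $C$.

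In the first network, compute $E$ and $F$ from the fair bits $A$ and $B$. Let $G$ be a child of $E$ that is fair if $E=1$ and zero otherwise. Put $C=F\vee G$, and compute the remaining bits from their definitions. The second network is the mirror image. The possible atomic events and the equations in the proof of Theorem 4.1 are unchanged. So nine binary variables with at most two parents each suffice.

## 6 SUMMARY AND OUTLOOK

If a credal network has a positive model, then its sequential ME-model is a function of its set of models, and peeling describes this function. With zeros, no such function exists even for Bayesian networks, and every inference process can be made to err almost completely. For continuous processes, positivity does not help.

Two cases remain open. We do not know whether two equivalent Bayesian *polytrees* with zeros can have different joint distributions, since Theorem 4.6 assumes renaming. We also do not know whether a process that satisfies renaming can recover all positive Bayesian networks. The computational complexity of peeling a general set of conditionals is a further topic for study.

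## APPENDIX A: PROOFS FOR SECTION 3

Throughout this appendix, $M$ is closed and convex and has a positive element. The same then holds for each $M_{-X}$. By convexity, the positive elements are dense in $M$ and in every row of every witness.

Let $(S,K)$ be a witness for $X$. We use three observations.

**(O1) Replacing a row.** Let $P\in M$ and $r\in K_s$ be positive. Define $P'(x,u)=P_{-X}(u)\,r(x)$ for the instantiations $u$ of $U\setminus\{X\}$ that extend $s$, and let $P'=P$ elsewhere. Then $P'$ is positive and $P'(X\mid s)=r$. Also $P'\in M$ by (1).

**(O2) Supporting a row.** If $K_s$ is not vacuous, then there are a positive $r\in K_s$ and a vector $f$ with entries of both signs such that

$$f\cdot r=0\le f\cdot r'\quad\text{for all }r'\in K_s.$$

Indeed, $K_s$ is closed, so it misses some positive distribution. Join a positive element of $K_s$ to this distribution, and let $r$ be the last point of the segment in $K_s$. Then $r$ is positive and lies on the boundary of $K_s$ within the affine space of vectors with sum 1. A supporting hyperplane at $r$ in this space gives $f\neq0$. It has both signs because $f\cdot r=0$ and $r$ is positive.

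**(O3) The selected rows.** For an atomic event $\omega$ that extends $x$ and $s$, put $\kappa^M_X(\omega)=K_s^\star(x)$. This function does not depend on the witness. To see this, fix a positive $Q\in M_{-X}$. Every $P\in M$ with $P_{-X}=Q$ satisfies

$$H(P)\le H(Q)+H_P(X\mid S)\le H(Q)+\sum_sQ(s)H(K_s^\star)=H(Q\,\kappa_X^M).$$

By strict concavity, $Q\,\kappa_X^M$ is the unique element of greatest entropy in $\{P\in M\mid P_{-X}=Q\}$. Since $Q$ is positive, this determines $\kappa_X^M$.

**Lemma A.1** *Let $X$ and $Y$, possibly equal, have the witnesses $(S,K)$ and $(T,L)$. If $(S,K)$ is not vacuous and $Y\in S\cup\{X\}$, then $S\cup\{X\}\subseteq T\cup\{Y\}$.*

**Proof.** Choose a row $K_s$ that is not vacuous, and take $r$ and $f$ from (O2). By (O1), some positive $P\in M$ has $P(X\mid s)=r$.

Choose values $x,x'$ with $f(x)<f(x')$, and let $\delta_X=1_x-1_{x'}$. For $V\in S$, let $\delta_V=1_v-1_{v'}$, where $v$ is the value of $V$ in $s$ and $v'$ is another value. Put

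$$\delta(\omega)=\prod_{V\in S\cup\{X\}}\delta_V(\omega_V).$$

Summing $\delta$ over any one variable of $S\cup\{X\}$ gives zero. Thus $P'=P+\varepsilon\delta$ is a distribution for small $\varepsilon>0$. The sum $\sum_\xi f(\xi)P'(\xi,s)$ is a positive multiple of $f(x)-f(x')$ and hence negative. So $P'\notin M$.

Since $Y\in S\cup\{X\}$, we have $P'_{-Y}=P_{-Y}\in M_{-Y}$. By (1) for $Y$, the distribution $P'$ violates $(T,L)$. The marginal of $\delta$ on $T\cup\{Y\}$ is therefore nonzero. This requires $S\cup\{X\}\subseteq T\cup\{Y\}$. □

**Proof of Theorem 3.1.** Suppose that (a) fails, say $Y\in S$. As $(S,K)$ is reduced, it is not vacuous. Lemma A.1 gives $S\cup\{X\}\subseteq T\cup\{Y\}$. In particular $X\in T$, so the reverse inclusion follows in the same way. Put $Z=S\setminus\{Y\}$ and fix $z$.

Call a pair $(x,y)$ *$K$-loose* iff $r(x)$ is not constant over $r\in K_{y,z}$. Call it *$L$-loose* iff $q(y)$ is not constant over $q\in L_{x,z}$. If no pair is loose in either sense, then all rows for $z$ are precise. So assume that some pair is loose.

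*Step 1: All pairs are loose in both senses.* Let $(x,y)$ be $K$-loose, and let $P\in M$ be positive. By (O1), there is a positive $P'\in M$ with

$$P'(x,y,z)\ne P(x,y,z),\qquad P'(\xi,y',z)=P(\xi,y',z)\ \text{ for all }\xi\text{ and all }y'\ne y.\tag{2}$$

Exactly one of the positive numbers $P(x,\cdot,z)$ has changed, and there are at least two of them. Hence all their normalized values change:

$$P'(y'\mid x,z)\neq P(y'\mid x,z)\quad\text{for every value }y'\text{ of }Y.\tag{3}$$

So $(x,y')$ is $L$-loose for every $y'$. Symmetrically, if $(x,y)$ is $L$-loose, then $(x',y)$ is $K$-loose for every $x'$. Applying these two implications in turn proves the claim.

*Step 2: All rows for $z$ are vacuous.* Suppose that $K_{y,z}$ is not vacuous. Take $r$ and $f$ from (O2), and choose $x$ with $f(x)>0$. Let $\mathcal F$ be the set of positive $P\in M$ with $P(X\mid y,z)=r$. It is nonempty by (O1). We claim that

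$$P(y\mid x,z)=\min\{q(y)\mid q\in L_{x,z}\}\quad\text{for all }P\in\mathcal F.\tag{4}$$

If not, some positive $q\in L_{x,z}$ has $q(y)<P(y\mid x,z)$. Apply (O1) to $Y$ with this $q$. This lowers $P(x,y,z)$ and keeps $P(x',y,z)$ for all $x'\neq x$. The sum $\sum_\xi f(\xi)P(\xi,y,z)$ was zero and becomes negative. So we obtain an element of $M$ that violates $K_{y,z}$, which is impossible. This proves (4).

Now take $P\in\mathcal F$ and $\bar y\neq y$. By Step 1, the pair $(x,\bar y)$ is $K$-loose. Let $P'$ be as in (2) for this pair. Then $P'\in\mathcal F$, but $P'(y\mid x,z)\neq P(y\mid x,z)$ by (3). This contradicts (4).

Thus every $K_{y,z}$ is vacuous, and by symmetry so is every $L_{x,z}$. □

**Lemma A.2** *Let $X\ne Y$ be removable from $M$. Then $Y$ is removable from $M_{-X}$, $X$ is removable from $M_{-Y}$, and*

$$\kappa_Y^{M_{-X}}\,\kappa_X^M=\kappa_X^{M_{-Y}}\,\kappa_Y^M.\tag{5}$$

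**Proof.** Take reduced witnesses $(S,K)$ and $(T,L)$. Let $W=U\setminus\{X,Y\}$, and let $M_0$ be the set of marginals of $M$ on $W$. We follow the two cases of Theorem 3.1.

*Case (a).* We show that $(T,L)$ is a witness for $Y$ in $M_{-X}$. Every element of $M_{-X}$ satisfies it. Conversely, let $Q\in\Delta(W\cup\{Y\})$ satisfy it and have a marginal $\mu\in M_0$. Choose $R\in M_{-Y}$ with marginal $\mu$, and put

$$P(x,y,w)=R(x,w)\,Q(y,w)/\mu(w),$$

with value 0 where $\mu(w)=0$. Then $P_{-Y}=R$ and $P_{-X}=Q$. So $P$ satisfies $(T,L)$, and (1) gives $P\in M$. Hence $Q\in M_{-X}$.

Symmetrically, $(S,K)$ is a witness for $X$ in $M_{-Y}$. Both sides of (5) equal $K_s^\star(x)L_t^\star(y)$.

*Case (b).* Call $z$ precise or vacuous according to its rows. Let $z$ be precise. All positive $P\in M$ agree on the conditionals $P(X\mid y,z)$ and $P(Y\mid x,z)$. These determine all ratios between the numbers $P(x,y,z)$. So all positive $P\in M$ share one positive conditional distribution $\pi_z=P(X,Y\mid z)$. By density, every $P\in M$ satisfies

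$$P(x,y,z)=P(z)\,\pi_z(x,y)\quad\text{for all }x,y\text{ and all precise }z.\tag{6}$$

For vacuous $z$, let $\pi_z$ be uniform. For every $z$, we then have $\kappa_X^M=\pi_z(x\mid y)$ and $\kappa_Y^M=\pi_z(y\mid x)$.

Fix $\mu\in M_0$. Let $\mathcal G$ be the set of all $P\in\Delta(U)$ that have marginal $\mu$ on $W$ and satisfy (6). We claim that $\mathcal G\subseteq M$.

Call $P,P'\in\mathcal G$ *linked* iff $P_{-X}=P'_{-X}$ or $P_{-Y}=P'_{-Y}$. Every element of $\mathcal G$ satisfies both witnesses. By (1), two linked elements are therefore both inside or both outside $M$. Since $\mathcal G$ meets $M$, it suffices to connect each $P\in\mathcal G$ by finitely many links to

$$P^\circ(x,y,w)=\mu(w)\,\pi_z(x,y),$$

where $z$ is the restriction of $w$ to $Z$.

The maps $P\mapsto P_{-X}\,\kappa_X^M$ and $P\mapsto P_{-Y}\,\kappa_Y^M$ send each element of $\mathcal G$ to a linked element of $\mathcal G$. Conditionally on $w$, their composition is a sweep of the Gibbs sampler for $\pi_z$. This Markov chain has a positive transition matrix and the stationary distribution $\pi_z$. The iterates thus converge to $P^\circ$, and we may assume that $P$ is as close to $P^\circ$ as we wish.

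Let $e=P_{-Y}-P^\circ_{-Y}$, let $d$ be the number of values of $Y$, and put

$$\tilde P(x,y,w)=P^\circ(x,y,w)+e(x,w)/d.$$

Where $\mu(w)=0$, we have $e(x,w)=0$. Elsewhere $P^\circ$ is positive and $e$ is small. So $\tilde P\ge0$. Clearly $\tilde P_{-Y}=P_{-Y}$, and $\sum_xe(x,w)=0$ gives $\tilde P_{-X}=P^\circ_{-X}$. For precise $z$, the sum of $e(x,w)$ over all $w$ extending $z$ vanishes by (6), so $\tilde P$ satisfies (6) too. Thus $\tilde P\in\mathcal G$ is linked to both $P$ and $P^\circ$. This proves the claim.

Define a table $(Z,L')$ for $Y$ as follows. For precise $z$, the row $L'_z$ contains only the marginal $\pi_z(Y)$. For vacuous $z$, it is vacuous. By (6), every element of $M_{-X}$ satisfies this table. Conversely, let $Q\in\Delta(W\cup\{Y\})$ satisfy it and have a marginal $\mu\in M_0$. Then $Q\,\kappa_X^M\in\mathcal G\subseteq M$, so $Q\in M_{-X}$.

Hence $(Z,L')$ is a witness for $Y$ in $M_{-X}$, and the left side of (5) is $\pi_z(y)\,\pi_z(x\mid y)=\pi_z(x,y)$. The symmetric argument gives the same value for the right side. □

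**Proof of Theorem 3.2.** We use induction on $|U|$. If no variable is removable, there is nothing to prove. Otherwise, by induction and (O3), every peeling that starts with $X$ returns $N_{peel}(M_{-X})\,\kappa_X^M$.

Let $Y\neq X$ be removable too, and let $M_0$ be as above. By Lemma A.2, a peeling of $M_{-X}$ may start with $Y$, and a peeling of $M_{-Y}$ may start with $X$. By induction and (5),

$$N_{peel}(M_{-X})\,\kappa_X^M=N_{peel}(M_0)\,\kappa_Y^{M_{-X}}\kappa_X^M=N_{peel}(M_0)\,\kappa_X^{M_{-Y}}\kappa_Y^M=N_{peel}(M_{-Y})\,\kappa_Y^M.\qquad\square$$

**Proof of Theorem 3.3 and Corollaries 3.4 and 3.5.** Let $M=Mod(KB)$, and let $X$ have no children in $D$. No other table mentions $X$, and every model of the other tables extends to a model of $KB$. So $M_{-X}$ is the set of models of the network without $X$, and the table of $X$ is a witness.

Repeating this step gives a peeling whose result is $Pr^{seq}_{ME}[D,KB]$. If $M$ has a positive element, this result is $N_{peel}(M)$ by Theorem 3.2. A Bayesian tree without a positive model is recovered by [7, Theorem 3.1].

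Corollary 3.4 is immediate. In Corollary 3.5, the set $M'$ has a positive element, $M'_{-X}=M$, and the given table is a witness. So a peeling of $M'$ may start with $X$. □

**Proof of Theorem 3.6.** We use the characteristic imset of Studený et al. [14]. To the removal of $X$ with reduced witness $(S,K)$, assign the family of all sets $I$ with $X\in I\subseteq S\cup\{X\}$. By Lemma A.1 with $Y=X$, this family does not depend on the reduced witness. To a peeling, assign the union of the families of its removals.

In case (a) of Lemma A.2, both orders of removing $X$ and $Y$ use the same witnesses. In case (b), some $z$ is precise, so the new witnesses are reduced. Both orders then contribute exactly the subsets of $Z\cup\{X,Y\}$ that meet $\{X,Y\}$. The induction of Theorem 3.2 therefore shows that all peelings have the same family.

For a peeling along $D$, the tables are reduced witnesses. A set $I$ belongs to its family iff some member of $I$ has all other members as parents. The two-element sets in the family are thus the adjacent pairs. For nonadjacent $A$ and $B$, the set $\{A,B,C\}$ is in the family iff $A\to C\leftarrow B$. □

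## APPENDIX B: PROOFS FOR SECTION 4

**Proof of Theorem 4.1.** Consider the first network. Its deterministic rows say exactly that $S_{AB}=A+B$, that $S_{BC}=B+C$, and that $A,B,C$ are not all equal. Six atomic events remain. Write $p_{abc}$ for their probabilities, and put

$$d_A=p_{100}-p_{011},\qquad d_B=p_{010}-p_{101},\qquad d_C=p_{001}-p_{110}.$$

The other three rows say that $A$ is fair, that $B$ is fair, and that $C$ is fair given $S_{AB}=1$. In this order, they are equivalent to

$$d_A-d_B-d_C=0,\qquad d_B-d_A-d_C=0,\qquad d_A+d_B=0.$$

These equations hold iff $d_A=d_B=d_C=0$. So the models are the distributions on the six atomic events that are invariant under complementing all three bits.

This description is symmetric in $A$ and $C$, so the second network has the same models. In the first joint distribution, $001$ and $110$ have probability $1/4$ each, and the other four atomic events have probability $1/8$ each. In the second, the events of probability $1/4$ are $100$ and $011$. The event $A=B$ consists of $001$ and $110$. □

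**Proof of Theorem 4.2.** Choose $\ell$ such that all $p_j(x)$ are multiples of $2^{-\ell}$. Let $\Lambda$ be the set of pairs $(x,i)$ with $x$ a value of $X$ and $1\le i\le2^\ell$.

*Trees.* For each $j$, take the complete binary tree of depth $\ell$, and assign $2^\ell p_j(x)\ge1$ of its leaves to each $x$. Repeatedly give a leaf two children, assigned to the same value, until each $x$ has $2^\ell$ leaves. Identify these leaves with the pairs $(x,i)$. We obtain a binary tree $\tau_j$ with leaf set $\Lambda$, in which a walk from the root with fair turns ends in a leaf of $x$ with probability $p_j(x)$. Let $h$ be the greatest depth of these trees. The children of an inner node $v$ are $v0$ and $v1$.

*Variables.* The variables are $X$, a bit $R$, a variable $Y$ with domain $\Lambda$, and variables $B_t^j$ and $V_t^j$ for $1\le j\le k$ and $1\le t\le h$. Each $B_t^j$ is a bit, and $V_t^j$ ranges over the nodes of $\tau_j$. The symbol $V_0^j$ denotes the root and is not a variable.

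For $\lambda\in\Lambda$ and $r\in\{0,1\}$, define an atomic event $\omega(\lambda,r)$ as follows:

- $R=r$, $Y=\lambda$, and $X$ is the first component of $\lambda$.
- If the path to $\lambda$ in $\tau_j$ has a $t$-th turn $c\in\{0,1\}$, then $V_t^j$ is the node reached by this turn, and $B_t^j=r\oplus c$.
- If the path has fewer than $t$ turns, then $V_t^j=\lambda$ and $B_t^j=0$.

*Networks.* The $j$-th network has the following tables:

- $R$ is a fair bit without parents.
- $B_t^j$ has the parent $V_{t-1}^j$ (none for $t=1$). It is fair at an inner node and zero at a leaf.
- $V_t^j$ is a function of $V_{t-1}^j$, $R$, and $B_t^j$. It moves from an inner node to its child number $R\oplus B_t^j$, and it stays at a leaf.
- $Y$ is a function of $V_h^j$ that is the identity on the leaves.
- Every other variable is the function of $Y$ and $R$ prescribed by $\omega(Y,R)$.

*Models.* The deterministic rows hold iff $P$ is concentrated on the events $\omega(\lambda,r)$. Assume this. For a node $v$ of $\tau_j$, let $d(v)$ be the sum of $P(\omega(\lambda,0))-P(\omega(\lambda,1))$ over the leaves $\lambda$ in the subtree of $v$.

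The row of $R$ says that $d$ vanishes at the root. Let $v$ be an inner node of depth $t-1$. Then

$$P(B_t^j=0,\,V_{t-1}^j=v)-P(B_t^j=1,\,V_{t-1}^j=v)=d(v0)-d(v1),$$

so the row of $B_t^j$ at $v$ says that $d(v0)=d(v1)$. Its rows at inner nodes of other depths are conditioned on events of probability zero.

Since $d(v)=d(v0)+d(v1)$, induction from the root shows that all rows hold iff $d$ vanishes everywhere. This is the case iff $P(\omega(\lambda,0))=P(\omega(\lambda,1))$ for all $\lambda$. The condition does not involve $j$, so the networks are equivalent.

*Joint distributions.* In the $j$-th joint distribution, each turn $R\oplus B_t^j$ at an inner node is fair given $R$ and the earlier turns. Hence $X$ has the marginal $p_j$. □

**Proof of Theorem 4.3 and Corollary 4.4.** Add to the first network of Table 1 a child $S_{CA}=C+A$ of $C$ and $A$. Rotating $A,B,C$ gives three networks on six variables. By the proof of Theorem 4.1, they are equivalent. Each of the six possible atomic events has probability $1/4$ in one joint distribution and $1/8$ in the other two. Each joint distribution has entropy $5/2$.

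Take $m$ disjoint copies of the variables, and choose one of the three networks on each copy. A distribution is a model iff its marginal on each copy is a model. So the $3^m$ resulting networks are equivalent. Their models are concentrated on a set $\Omega^*$ of $6^m$ atomic events. The average of the joint distributions $P_j$ is the uniform distribution $\bar P$ on $\Omega^*$. It is a model, and hence it is the global ME-model.

For each $\omega\in\Omega^*$, the average of $\sqrt{P_j(\omega)}$ over $j$ is

$$\Big(\tfrac13\big(\tfrac12+\tfrac{2}{\sqrt8}\big)\Big)^m=\Big(\tfrac{1+\sqrt2}{6}\Big)^m.$$

Moreover, $1-\|P_j-Q\|=\sum_\omega\min(P_j(\omega),Q(\omega))\le\sum_\omega\sqrt{P_j(\omega)Q(\omega)}$. By the Cauchy–Schwarz inequality,

$$3^{-m}\sum_j\big(1-\|P_j-Q\|\big)\le\Big(\tfrac{1+\sqrt2}{6}\Big)^m\sum_{\omega\in\Omega^*}\sqrt{Q(\omega)}\le\Big(\tfrac{1+\sqrt2}{6}\Big)^m6^{m/2}=\rho^m.$$

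This gives the first bound. The second follows from

$$3^{-m}\sum_jKL(P_j\,\|\,Q)=-\tfrac52m-\sum_{\omega\in\Omega^*}\bar P(\omega)\log Q(\omega)=\gamma m+KL(\bar P\,\|\,Q),$$

which also shows that it is strict for $Q\neq\bar P$. Finally, $KL(P_j\,\|\,\bar P)=\gamma m$ for every $j$.

For the corollary, take $Q=N(M)$, where $M$ is the common set of models. □

For Theorem 4.5, we need the set of models to depend continuously on the tables, also at zeros.

**Lemma B.1** *Let two Bayesian networks have the same graph on $n$ variables, and let corresponding rows be within total variation distance $\eta$. Then each model of one network is within distance $3^n\eta$ of a model of the other.*

**Proof.** Number the variables consistently with the graph, and let $(X_1,\dots,X_n)$ be distributed according to a model of the first network. We construct $X_1',\dots,X_n'$ in turn, on the same probability space, such that their distribution is a model of the second. Let $\delta_i$ be the probability that $X_j\neq X_j'$ for some $j\le i$, with $\delta_0=0$.

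At step $i$, let $\Pi$ and $\Pi'$ be the parent values of the $i$-th variable in the two sequences. Let $\nu$ and $\nu'$ be their distributions, and let $\theta$ and $\theta'$ be the two tables. The pair $(\Pi,X_i)$ has the distribution $\nu\theta$, so the distribution of $(\Pi',X_i)$ is within $\delta_{i-1}$ of $\nu\theta$. Also $\|\nu\theta-\nu'\theta'\|\le\delta_{i-1}+\eta$.

The distribution of $(\Pi',X_i)$ is thus within $2\delta_{i-1}+\eta$ of $\nu'\theta'$, and both have the first marginal $\nu'$. Use an optimal coupling for each value of $\Pi'$. This yields $X_i'$ such that $(\Pi',X_i')$ has the distribution $\nu'\theta'$, and $X_i'\ne X_i$ has probability at most $2\delta_{i-1}+\eta$. Hence $\delta_i\le3\delta_{i-1}+\eta$, and so $\delta_n\le3^n\eta$. □

**Proof of Theorem 4.5.** Consider the networks of Theorem 4.1 or Theorem 4.3, with their common set of models $M$. In each network, replace every row $r$ by $(1-\eta)r+\eta u$, where $u$ is uniform and $\eta>0$. The new tables are positive.

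As $\eta\to0$, the joint distributions converge to the original ones. By Lemma B.1, the sets of models converge to $M$, so the outputs of $N$ converge to $N(M)$. Total variation distance is continuous and relative entropy is lower semicontinuous. The claims therefore follow from Theorems 4.1 and 4.3 for small $\eta$. □

**Proof of Theorem 4.6.** As in the proof of Theorem 4.1, the models live on three complementary pairs of atomic events. The only constraint is that the two members of each pair are equally probable. A permutation of $\Omega_U$ that rotates the three pairs and fixes all other atomic events maps this set of models onto itself. Under renaming, the selected model is invariant under this permutation, so it gives each pair probability $1/3$. The joint distribution gives the pairs the probabilities $1/2$, $1/4$, and $1/4$. □
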